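\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\cost}{cost}

\begin{document}
\title{Simulating any algebraic die by flipping one coin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that $d+1$ coins can simulate, exactly and in a bounded number of flips, any finite set of dice whose probabilities have transcendence degree $d$. So one coin is enough for algebraic probabilities. For any two algebraic dice, we then determine how many rolls of one are needed per roll of the other in the long run, when a sublinear number of fair flips is also allowed. It follows that, in the long run, a suitable coin on its own rolls a fair $n$-sided die with $\log_2 n+\varepsilon$ flips per roll. For a rational die with a fixed number of sides and large least common denominator $D$, one coin achieves $(2+o(1))\ln D/\ln\ln D$ flips per roll, which is optimal over all coins if the die has an event of probability $1/2$.
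\end{abstract}

Let a \emph{die} be a vector $P=(p_1,\dots,p_r)$ of $r\geqslant 2$ positive reals with sum $1$. It is \emph{algebraic} or \emph{rational} if its entries are, and \emph{fair} if they are equal. A \emph{$p$-coin} is the die $(p,1-p)$. Some dice \emph{simulate} a die $Q$ if a function of a fixed number of independent rolls of them has distribution exactly $Q$. Let $\cost(P,Q)$ be the infimum of the $\rho$ such that $M$ independent rolls of $Q$ can be simulated by $\rho M+o(M)$ rolls of $P$ and $o(M)$ fair coin flips. The fair flips make no difference if $P$ simulates a fair coin.

A fair $n$-sided die can be simulated by $O(\log n)$ flips of two rational coins~\cite{F,V}, or of one algebraic coin~\cite{F}. Szalkai and Velleman~\cite{SV} asked which sets of probabilities one coin can simulate. Theorem~\ref{t:coins} finds the number of coins needed for any finite set of dice to within one, and settles their question for finite sets of algebraic numbers. Theorem~\ref{t:cost} is a formula for $\cost(P,Q)$ for all algebraic $P$ and $Q$. It involves all the Galois conjugates of $P$, including the complex ones. Theorem~\ref{t:one} uses it to optimize over the coin. Theorems~\ref{t:cost} and~\ref{t:one} concern many rolls, and do not give the minimum number of flips for a single roll.

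\begin{proposition}\label{p:positive}
Let $p_1,\dots,p_m\in(0,1)$, and suppose that $\prod_i p_i(1-p_i)$ is invertible in $A=\Z[p_1,\dots,p_m]$. Let $q\in A$ satisfy $0<\sigma(q)<1$ for every ring homomorphism $\sigma\colon A\to\R$ that maps all the $p_i$ into $(0,1)$. Then the $p_i$-coins together simulate a $q$-coin.
\end{proposition}
\begin{proof}
Write $p=(p_1,\dots,p_m)$ and $\Theta(x)=\prod_i x_i(1-x_i)$. Choose integer polynomials $u$ and $g_0$ with $u(p)=1/\Theta(p)$ and $g_0(p)=q/\Theta(p)$. Let the $G_i$ be finitely many generators of the ideal of integer polynomials vanishing at $p$, and let
$$h=(1-\Theta u)^2+\Theta\sum_i G_i^2.$$
Then $h(p)=0$, and $h=1$ on the boundary of the cube $[0,1]^m$. Each zero of $h$ in the cube defines a homomorphism $\sigma$ as in the statement. So these zeros form a compact subset $W$ of the open set $U=\{x\in(0,1)^m: 0<\Theta g_0<1\}$.

Let $\varphi\colon[0,1]^m\to[0,1]$ be continuous, equal to $0$ near $W$ and to $1$ outside $U$. The function $k_0=\varphi\cdot(1-g_0)/h$, extended by $0$ on $W$, is continuous and takes integer values at the vertices. It is therefore a uniform limit of integer polynomials. Indeed, write its Bernstein polynomial of degree $l$ in the basis
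\begin{equation}\label{e:basis}
\prod_i x_i^{a_i}(1-x_i)^{l-a_i},\qquad 0\leqslant a_i\leqslant l,
\end{equation}
and round down the coefficients $k_0(a/l)\prod_i\binom l{a_i}$. The vertex terms do not change and all others have $\prod_i\binom l{a_i}\geqslant l$, so the polynomial changes by at most $1/l$.

The function $g=g_0+hk_0=(1-\varphi)g_0+\varphi$ satisfies $g>0$ and $\Theta g<1$ on the cube. This remains true when $k_0$ is replaced by a close enough integer polynomial, which we now do. By Bernstein's theorem, a polynomial that is positive on the cube has positive coefficients in the basis~\eqref{e:basis} for all large $l$. Applying this to $g$ and $1-\Theta g$, we see that $\Theta g$ has integer coefficients $c_a$ with $0\leqslant c_a\leqslant\prod_i\binom l{a_i}$. We flip each coin $l$ times, and output ``heads'' on $c_a$ of the outcomes whose vector of numbers of heads is $a$. This happens with probability $\Theta(p)g(p)=q$.
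\end{proof}

\begin{theorem}\label{t:coins}
Suppose that the probabilities of finitely many dice generate a field of transcendence degree $d$ over $\Q$. Then there are $d+1$ coins that simulate all these dice. At least $d$ coins are necessary, and $d+1$ are necessary if one of the dice has an event whose probability is algebraic and lies in $(0,1)$.
\end{theorem}
\begin{proof}
A die is simulated by coins of biases $p_i/(p_i+\dots+p_r)$, with $i<r$, and these generate the same field. So we may assume that our dice are coins with biases $q_1,\dots,q_m$, and that $q_1,\dots,q_d$ is a transcendence basis of $F=\Q(q_1,\dots,q_m)$. Let $B=\Z[q_1,\dots,q_d]$.

Take an open ball inside $(0,1)^m$ that contains $(q_1,\dots,q_m)$, with rational center $c$ and rational radius $\varepsilon$. Let $\xi=\varepsilon^2-\sum_i(q_i-c_i)^2>0$. Two distinct embeddings of $F$ in $\mathbb C$ that fix $B$ agree on $\xi$ only if $c$ lies in a certain proper affine subspace. Hence we can choose $c$ so that $\xi$ generates $F$ over the fraction field of $B$.

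Multiplying $\xi$ by a non-zero square in $B$, we obtain a number $\eta$ that is integral over $B$. Choose a square $D\in B$, divisible by $\prod_{i\leqslant d}q_i(1-q_i)$, such that $D\eta>4$ and $Dq_i\in B[\eta]$ for all $i$. Let $p\in(0,1)$ satisfy $p(1-p)=1/(D\eta)$, and let $A=B[p]$. A monic equation for $\eta$ gives
$$1=\sum_{i\geqslant1}b_i\eta^{-i}=\sum_{i\geqslant1}b_i\bigl(Dp(1-p)\bigr)^i,\qquad b_i\in B.$$
So $Dp(1-p)$ is invertible in $A$, and $A$ contains $1/D$, $\eta$, and all the $q_i$. If $\sigma\colon A\to\R$ maps $p$ into $(0,1)$, then $\sigma(D\eta)>0$, hence $\sigma(\xi)>0$, and hence every $\sigma(q_i)$ lies in $(0,1)$. By Proposition~\ref{p:positive}, the coins with biases $p,q_1,\dots,q_d$ simulate every $q_i$-coin.

Conversely, every simulated probability lies in the ring generated by the biases, so at least $d$ coins are needed. If there are exactly $d$, this is a polynomial ring over $\Z$, whose only algebraic elements are the integers.
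\end{proof}

We now count rolls. Fix an algebraic die $P$, and let $K=\Q(p_1,\dots,p_r)$. Let $E$ be the set of embeddings of $K$ in $\mathbb C$, and let $\Sigma\subseteq E$ consist of those $\sigma$ for which $\sigma P$ is again a die. A \emph{place} $v$ is either an embedding, with $|x|_v=|v(x)|$, or a prime of $K$, with $|\cdot|_v$ extending the usual $\ell$-adic absolute value for some prime number $\ell$. Places of the latter sort are \emph{finite}. Let $K_+$ be the set of $x\in K$ with $\sigma(x)>0$ for all $\sigma\in\Sigma$. A die $Q=(q_j)$ is \emph{admissible} if its entries lie in $K_+\cap\Z[1/2,p_1,\dots,p_r]$.

For a vector $\alpha=(\alpha_\sigma)_{\sigma\in\Sigma}$ of non-negative reals, let $|\alpha|$ be their sum. A \emph{character} is a function on $K_+$ of one of two kinds:
\begin{align*}
\chi(x)&=|x|_v^{\beta}\prod_{\sigma\in\Sigma}|x|_\sigma^{-\alpha_\sigma},&&\text{with }\beta\geqslant0,\text{ and }\beta\leqslant1+|\alpha|\text{ if }v\in E;\\
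\chi(x)&=\prod_{\sigma\in\Sigma}|x|_\sigma^{\alpha_\sigma},&&\text{with }|\alpha|\geqslant1.
\end{align*}
For admissible $Q$ we let $Z_\chi(Q)=\sum_j\chi(q_j)$ and $H_\chi(Q)=|\ln Z_\chi(Q)|$. We will prove that the cost is the supremum of $H_\chi(Q)/H_\chi(P)$.

\begin{proposition}\label{p:lower}
If $\cost(P,Q)$ is finite, then $Q$ is admissible, and every character satisfies $\cost(P,Q)\cdot H_\chi(P)\geqslant H_\chi(Q)$.
\end{proposition}
\begin{proof}
We claim that characters of the first kind are subadditive, and those of the second kind are superadditive. By multiplicativity, it suffices to compare $\sum_i\chi(x_i)$ with $1$ when $x_i\in K_+$ and $\sum_ix_i=1$. If $\alpha\neq0$, let $w_i=\prod_\sigma|x_i|_\sigma^{\alpha_\sigma/|\alpha|}$. Then $\sum_iw_i\leqslant1$ by the AM--GM inequality, which settles the second kind. For the first kind, let $u_i=|x_i|_v$. Some $u_i$ is at least $1$ if $v$ is finite, and $\sum_iu_i\geqslant1$ if $v\in E$. So $\sum_i\chi(x_i)\geqslant\sum_iu_i^\beta\geqslant1$, unless $v\in E$ and $\beta>1$. In that case, H\"older's inequality gives
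$$\sum_i\chi(x_i)\geqslant\sum_iu_i^\beta w_i^{1-\beta}\geqslant\Bigl(\sum_iu_i\Bigr)^\beta\Bigl(\sum_iw_i\Bigr)^{1-\beta}\geqslant1.$$
In particular, $Z_\chi\geqslant1$ for the first kind and $Z_\chi\leqslant1$ for the second.

Suppose that $N$ rolls of $P$ and $k$ fair flips simulate $M$ rolls of $Q$. Each simulated probability is a non-empty sum of products of $2^{-k}$ and the $p_i$, so $Q$ is admissible. Since $Z_\chi$ is multiplicative over independent rolls, the claim yields $NH_\chi(P)+kH_\chi(1/2,1/2)\geqslant MH_\chi(Q)$. We divide by $M$ and let $M$ grow.
\end{proof}

In Lemmas~\ref{l:dual}--\ref{l:round} we assume that $Q$ is admissible, that $\rho>0$, and that $\rho H_\chi(P)\geqslant H_\chi(Q)$ for every character. We let $M$ be large and $N=\lceil\rho M\rceil$. We will first share out the outcomes of the rolls of $P$ fractionally, in a way that is correct under every embedding, and then round the shares.

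Let $\delta=\sqrt M\ln M$ and $\Delta=\sqrt M\ln^2M$. We write $x\lesssim y$ for $x\leqslant e^{O(\Delta)}y$, and $x\approx y$ for $x\lesssim y\lesssim x$. Constants depend only on $P$, $Q$, and $\rho$, and distances are taken in the $\ell_1$ norm.

A \emph{real type} for $P$ is a vector $t$ of $r$ non-negative reals with sum $N$, and a \emph{type} is one with integer entries. Let $\nu(t)=\prod_i(N/t_i)^{t_i}$ and $p^t=\prod_ip_i^{t_i}$. For real types, $|p^t|_v$ means $\prod_i|p_i|_v^{t_i}$, and similarly for $\chi(p^t)$. Let $\nu_t$ be the number of outcomes of $N$ rolls in which each side $i$ appears $t_i$ times. For $M$ rolls of $Q$, we define $s$, $\mu(s)$, $q^s$, and $\mu_s$ in the same way. We use some standard facts about types (see~\cite[Chapter~11]{CT}):
\begin{itemize}
\item $M^{-O(1)}\nu(t)\leqslant\nu_t\leqslant\nu(t)$.
\item $\ln\nu$ is concave, and changes by $O(x\ln M)$ over a distance $x\geqslant1$.
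\item For positive $c_i$, the maximum of $\nu(t)\prod_ic_i^{t_i}$ is $(\sum_ic_i)^N$.
\end{itemize}
Thus moving $t$ by $O(\delta)$ preserves $\nu(t)$ and $|p^t|_v$, for $v\in E$, up to $\approx$.

\begin{lemma}\label{l:dual}
(a) For every real type $s$ and every place $v$, there is a real type $t$ such that $\nu(t)\geqslant\mu(s)$, $|p^t|_\sigma\leqslant|q^s|_\sigma$ for all $\sigma\in\Sigma$, and the following holds. If $v$ is finite, then $|p^t|_v\geqslant|q^s|_v$. If $v\in E$, then
$$\nu(t)|p^t|_v\geqslant\mu(s)|q^s|_v\quad\text{and}\quad\frac{|p^t|_v}{|p^t|_\sigma}\geqslant\frac{|q^s|_v}{|q^s|_\sigma}\ \text{ for all }\sigma\in\Sigma.$$
(b) For every real type $t$, there is a real type $s$ such that $|q^s|_\sigma\geqslant|p^t|_\sigma$ and $\mu(s)|q^s|_\sigma\geqslant\nu(t)|p^t|_\sigma$ for all $\sigma\in\Sigma$.
\end{lemma}
\begin{proof}
After taking logarithms, each part asks that finitely many continuous concave functions on a simplex be non-negative at a common point. If this fails, by convex separation some non-negative combination of them is negative everywhere. By compactness, we may take all its coefficients positive.

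In (a), we scale the combination so that $\ln\nu(t)$ has total coefficient $1$. It then says that $\nu(t)\chi(p^t)<\mu(s)\chi(q^s)$ for all $t$, where $\chi$ is of the first kind. (If $v\in E$, the first displayed inequality contributes at most $1$ to $\beta$, and the others contribute at least as much to $|\alpha|$ as to $\beta$.) Maximizing over $t$ gives $Z_\chi(P)^N<Z_\chi(Q)^M$, against our assumption.

In (b), we scale so that $\ln\mu(s)$ has total coefficient $1$. We obtain $\chi$ of the second kind with $Z_\chi(Q)^M<Z_\chi(P)^N$, again a contradiction.
\end{proof}

Call the outcomes of $M$ rolls of $Q$ \emph{faces}. We split the faces of each type $s$ into \emph{groups} of sizes $1,2,4,\dots$ for as long as possible, with one more group for any that remain. For each $x\in[1,\mu_s]$, some group of type $s$ has size in $[x/4,x]$. There are $M^{O(1)}$ groups in all. Let $\mu_g$ be the size of a group $g$, let $y_g$ be the probability of each of its faces, and let
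$$\kappa(g,t)=\min\Bigl\{\nu_t,\ \mu_g\min_{\sigma\in\Sigma}|y_g/p^t|_\sigma\Bigr\}.$$
This bounds the number of outcomes of type $t$ that $g$ could receive.

For a large constant $C$, consider the real types $t$ with $\nu(t)\geqslant e^{-C\Delta}\mu_g$ and $|p^t|_\sigma\leqslant e^{C\Delta}|y_g|_\sigma$ for all $\sigma\in\Sigma$. Let $T_g$ be the set of types within distance $r$ of this convex set. Any two members of $T_g$ are joined by a sequence in $T_g$ with steps of length at most $2r+1$, and $\kappa(g,t)\gtrsim\mu_g$ for all $t\in T_g$. Conversely, $\kappa(g,t)\geqslant e^{-C\Delta}\mu_g$ implies $t\in T_g$. The pairs that we construct below satisfy $\kappa(g,t)\gtrsim\mu_g$ with constants independent of $C$, and we fix $C$ so that $t\in T_g$ for all of them.

Let $V=K\otimes_\Q\R$. This is the algebra of complex vectors $z=(z_\iota)_{\iota\in E}$ whose entries at conjugate embeddings are conjugate. We regard $K$ as a subset of $V$, and write $\|z\|=\max_\iota|z_\iota|$ and $\min_\Sigma z=\min_{\sigma\in\Sigma}z_\sigma$.

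\begin{lemma}\label{l:flow}
Every type $t$ lies in some $T_g$. Moreover, there are $z(g,t)\in V$, for $t\in T_g$, such that
$$\sum_gz(g,t)=\nu_t,\qquad\sum_tz(g,t)\,p^t=\mu_gy_g,$$
and $\|z(g,t)\|\lesssim\kappa(g,t)\lesssim\min_\Sigma z(g,t)$.
\end{lemma}
\begin{proof}
We treat each coordinate $\iota\in E$ separately, using conjugate solutions for conjugate embeddings. Consider the bipartite graph in which $g$ is adjacent to the types in $T_g$. Give each type $t$ the \emph{demand} $\nu_t\,\iota(p^t)$, and each group $g$ the demand $\mu_g\,\iota(y_g)$. The demands on either side add up to $1$. The \emph{weight} $\omega$ of a node is the absolute value of its demand, and the \emph{capacity} of an edge is $c(g,t)=\kappa(g,t)|p^t|_\iota\leqslant\omega(t)$.

We will put numbers $f(g,t)$ on the edges, adding up to the demand at each node, with $|f|\lesssim c$, and also $f\gtrsim c$ if $\iota\in\Sigma$. Then we set $z(g,t)_\iota=f(g,t)/\iota(p^t)$. Lemma~\ref{l:dual} provides two sorts of edges.
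\begin{enumerate}
\item[(A)] Let $(s^\circ,t^\circ)$ be as in part (a), with $v=\iota$. If the type of $g$ is within $O(\delta)$ of $s^\circ$, and $t$ is within $O(\delta)$ of $t^\circ$, then $\kappa(g,t)\gtrsim\mu_g$. So $g$ and $t$ are adjacent, and the displayed inequalities of (a) give $c(g,t)\gtrsim\omega(g)$.
\item[(B)] Given a type $t$, let $s^\circ$ be as in part (b). Let $g$ have a type $s$ within $O(\delta)$ of $s^\circ$, and size $\mu_g\approx\min\{\mu_s,\nu_t\}$. Then $\kappa(g,t')\gtrsim\nu_{t'}\gtrsim\mu_g$ for all types $t'$ within $O(1)$ of $t$. So $g$ and $t'$ are adjacent, and $c(g,t')\gtrsim\omega(t')$.
\end{enumerate}
In particular, (B) proves the first claim.

Suppose that $\iota\notin\Sigma$, and let $t^*$ be a type of maximum weight. We claim that every node $x$ is joined to $t^*$ by a walk of length $O(M)$ whose capacities are all $\gtrsim\omega(x)$. If $x$ is a type, we follow the segment from $x$ to $t^*$ through types at distance $O(1)$ from one another. Their weights are $\gtrsim\omega(x)$ by concavity, and (B) joins consecutive ones through a group. If $x$ is a group, (A) first takes us to a type of weight $\gtrsim\omega(x)$.

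For every $x\neq t^*$, we alternately add and subtract the demand of $x$ along its walk. This meets all demands other than that of $t^*$, and that one is met too, because the two sides have equal totals. Each edge receives $M^{O(1)}$ contributions, so $|f|\lesssim c$. If $\iota$ is real, so is $f$.

Now suppose that $\iota=\sigma\in\Sigma$. Here demands equal weights, and also $c(g,t)\leqslant\omega(g)$. Let $\Omega=\exp\bigl(\delta^2/(2\max\{M,N\})\bigr)$. Then $\Omega\lesssim1$, but $\Omega$ grows faster than any power of $M$. Call a node \emph{light} if its weight is less than $1/\Omega$, and \emph{heavy} otherwise. Let $t^*=N\sigma P$ and $s^*=M\sigma Q$. The concave function $\psi(t)=\ln(\nu(t)|p^t|_\sigma)$ vanishes at $t^*$, and Pinsker's inequality gives
$$\psi(t)\leqslant-\frac{\|t-t^*\|_1^2}{2N}.$$
So if we move $t$ towards $t^*$ by $\delta$, stopping if we reach it, the new value of $e^\psi$ is at least $\min\{1,\Omega e^{\psi(t)}\}$. The same holds for $s$ and $s^*$.

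It follows that every light node $x$ has a neighbor, its \emph{partner}, of weight at least $\Omega M^{-O(1)}\omega(x)$, joined to it by an edge of capacity $\gtrsim\omega(x)$. For a group, we take $s^\circ$ in (A) to be its type, move $t^\circ$ as above, and round it to a type. For a type $t$, we move $s^\circ$ in (B), round it to a type $s$, and choose a group of type $s$ whose size is within a factor $4$ of
$$\min\bigl\{\mu_s,\ \Omega\nu_t\max\{1,|p^t/q^s|_\sigma\}\bigr\}\approx\min\{\mu_s,\nu_t\}.$$

Heavy types are within $\delta$ of $t^*$, and the types of heavy groups are within $\delta$ of $s^*$. Lemma~\ref{l:dual}(a) for $s^*$ and $v=\sigma$ gives a real type with $\psi\geqslant0$, which must be $t^*$. So, by (A), every heavy group is adjacent to every heavy type, with capacity $\gtrsim1$.

We start with $f=c/\Omega$ on all edges. Then we visit the light nodes in order of increasing weight, and put the unmet demand of each on the edge to its partner. The initial values, and the nodes whose partner is $x$, use at most a fraction $M^{O(1)}/\Omega<1$ of the demand of $x$. Hence we only add positive amounts. Since partners are heavier, no visited node is touched again. In the end, the heavy nodes have positive unmet demands $u(x)$, with the same total $u$ on both sides. We add $u(g)u(t)/u\leqslant1$ to each edge between heavy nodes. Now all demands are met, and $c/\Omega\leqslant f\lesssim c$.
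\end{proof}

The shares $z(g,t)$ vary with the embedding, and need not be real. A few extra rolls turn them into positive real shares. A \emph{form} is a homogeneous polynomial in $X_1,\dots,X_r$. The \emph{value} of a real form $A$ is $A(P)=(A(\iota P))_{\iota\in E}\in V$. We let $S=X_1+\dots+X_r$, and compare forms coefficient by coefficient.

\begin{lemma}\label{l:lift}
The real forms of any degree $L\geqslant|E|$ take all values in $V$. Moreover, there is a constant $\gamma>0$ such that, for all large $L$, some $\R$-linear map $\Phi$ from $V$ to the real forms of degree $L$ satisfies
$$\Phi(z)(P)=z,\qquad\Phi(1)=S^L,\qquad\Phi(z)\geqslant\bigl(\min\nolimits_\Sigma z-e^{-\gamma L}\|z\|\bigr)S^L.$$
\end{lemma}
\begin{proof}
The points $\iota P$ are distinct and lie on the hyperplane $S=1$. So there are complex forms $D_\iota$ of degree $|E|$ that equal $1$ at $\iota P$ and $0$ at the other points. Let $\theta_\iota=\sum_i|p_i|_\iota$, which is $1$ if $\iota\in\Sigma$ and greater than $1$ otherwise. Taking real parts of coefficients, let
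$$\Psi(z)=\operatorname{Re}\sum_{\iota\in E}z_\iota D_\iota\cdot\Bigl(\frac1{\theta_\iota}\sum_i\frac{|p_i|_\iota}{\iota(p_i)}X_i\Bigr)^{L-|E|}.$$
This form has value $z$. Its coefficients are, in absolute value, at most $O(\max_\iota|z_\iota|\theta_\iota^{-L})$ times those of $S^L$.

Let $j=\lfloor L/2\rfloor$. Write $S^j=\sum_{\sigma\in\Sigma}F_\sigma$, assigning the term in $X^u$ to a $\sigma$ for which $\sigma P$ is closest to $u/j$. Let $\Phi_0(z)=\sum_\sigma z_\sigma F_\sigma S^{L-j}$. Then $\Phi_0(1)=S^L$ and $\Phi_0(z)\geqslant(\min_\Sigma z)S^L$. Consider the error $w=z-\Phi_0(z)(P)$. For $\sigma\in\Sigma$, Hoeffding's inequality shows that $|w_\sigma|$ is at most $\|z\|$ times a quantity exponentially small in $L$. For $\iota\notin\Sigma$, we have $|w_\iota|\theta_\iota^{-L}\leqslant2\theta_\iota^{j-L}\|z\|$. Hence $\Phi(z)=\Phi_0(z)+\Psi(w)$ is as required.
\end{proof}

We say that a form of degree $N+L$ is \emph{supported} on $T_g$ if each of its monomials is divisible by $X^t$ for some $t\in T_g$. The finite places give us integer forms with the right values, if we allow negative coefficients.

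\begin{lemma}\label{l:integer}
There is a constant $k_0$ such that, for every group $g$ and every $L$ larger than a constant, $2^{k_0}y_g$ is the value of an integer form of degree $N+L$ supported on $T_g$.
\end{lemma}
\begin{proof}
All places in this proof are finite. Let $R_l$ be the set of values of integer forms of degree $l$. As $S(P)=1$, these sets increase with $l$, and their union is $R=\Z[p_1,\dots,p_r]$. Let $\mathcal O$ be the ring of integers of $K$, and fix positive integers $f$ and $l_0$ with $f\mathcal O\subseteq R_{l_0}$. Let $m_v=\max_i|p_i|_v\geqslant1$. The fractional ideal $\mathcal OR_l$ consists of the $x$ with $|x|_v\leqslant m_v^l$ for all $v$. So $\widetilde R=\mathcal OR$ is the Dedekind domain of the $x$ with $|x|_v\leqslant1$ whenever $m_v=1$. It is integral over $R$, and $f\widetilde R\subseteq R$.

Let $y=y_g$. We claim that, for each $v$, some $t\in T_g$ satisfies
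\begin{equation}\label{e:alt}
|y|_v\leqslant|p^t|_v=m_v^N\qquad\text{or}\qquad|y|_v\leqslant|fp^t|_v.
\end{equation}
Only finitely many $v$ have $|f|_v<1$, so there is an integer constant $h$ such that $(m_v/|p_i|_v)^h\geqslant1/|f|_v$ whenever $|p_i|_v<m_v$. Take $t^\circ$ from Lemma~\ref{l:dual}(a), applied to $v$ and the type of $g$, and take $i_0$ with $|p_{i_0}|_v=m_v$. Let $t_i=\max\{0,\lfloor t^\circ_i\rfloor-h\}$ for $i\neq i_0$, and put the rest in $t_{i_0}$. Then $t$ is within $O(1)$ of $t^\circ$, so $t\in T_g$, and $|p^t|_v\geqslant|p^{t^\circ}|_v\geqslant|y|_v$. If $|p^t|_v\neq m_v^N$, some coordinate with $|p_i|_v<m_v$ has decreased by at least $h$. This proves~\eqref{e:alt}.

By~\eqref{e:alt} we have $y\in\widetilde R$, so $fy\in R$. Also $y\in R[1/2]$, because $Q$ is admissible. Hence $y'=2^{k_0}y\in R$, where $2^{k_0}$ is the largest power of $2$ dividing $f$. Note that $y'$ satisfies~\eqref{e:alt} as well.

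We check that $y'$ lies in the ideal $J=\sum_{t\in T_g}p^tR$ by localizing at each maximal ideal $\mathfrak m$ of $R$. If $J\not\subseteq\mathfrak m$, there is nothing to prove. Otherwise, every prime $v$ of $\widetilde R$ above $\mathfrak m$ has $|p^t|_v<1=m_v$ for all $t\in T_g$. So the second case of~\eqref{e:alt} holds at all these primes, and $y'\in fJ\widetilde R_{\mathfrak m}\subseteq JR_{\mathfrak m}$.

Since $\widetilde R/f\widetilde R$ is finite, $R=R_{l_1}+f\widetilde R$ for a constant $l_1$. Thus $y'=\sum_{t\in T_g}p^ta_t+x$, with $a_t\in R_{l_1}$ and $x\in fJ\widetilde R$. Let $w_v=\max_{t\in T_g}|p^t|_v$. If $m_v=1$, then $|x|_v\leqslant|f|_vw_v$. At the finitely many other places, $|x|_v\leqslant m_v^{l_1}w_v\leqslant|f|_vm_v^{L-l_0}w_v$ once $L$ exceeds a constant. Therefore $x$ lies in the fractional ideal $\sum_{t\in T_g}p^tf\mathcal OR_{L-l_0}$, which is contained in $\sum_{t\in T_g}p^tR_L$. For $L\geqslant l_1$, the latter set also contains $y'$.
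\end{proof}

Although there are exponentially many faces, all of them can be rounded at once, with bounded error and without changing any value.

\begin{lemma}\label{l:round}
Let $L$ be larger than a constant. For each group $g$ and each face $b\in g$, let $B_b$ be a real form and $B'_b$ an integer form of degree $N+L$, supported on $T_g$ and with equal values. Suppose that $\sum_bB_b$, taken over all faces, is an integer form. Then there are integer forms $A_b$, supported on the same sets $T_g$, such that $A_b(P)=B_b(P)$, $\sum_bA_b=\sum_bB_b$, and all coefficients of $A_b-B_b$ are $O(1)$.
\end{lemma}
\begin{proof}
The integer forms of value $0$ generate an ideal of $\Z[X_1,\dots,X_r]$. Fix finitely many homogeneous generators $G_i$ for it. Since $V=K\otimes_\Q\R$, the real forms of value $0$ are spanned by the $X^aG_i$. A \emph{move} is a pair $\xi=(a,i)$ such that $G_\xi=X^aG_i$ has degree $N+L$. It is \emph{available} to $b\in g$ if $X^t$ divides $X^a$ for some $t\in T_g$. For $L\geqslant\max_i\deg G_i$, every move is available to some face, by Lemma~\ref{l:flow}.

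We first show that $B_b-B'_b=\sum_\xi\lambda_{b,\xi}G_\xi$, with real coefficients and only available moves. Modulo the span of these $G_\xi$, a form $X^tA$ with $t\in T_g$ and $\deg A=L$ depends only on $t$ and $A(P)$. Let $t'\in T_g$ be within $2r+1$ of $t$, and write $X^{t+a'}=X^{t'+a}$ with monomials $X^a$ and $X^{a'}$ of degree at most $2r+1$. By Lemma~\ref{l:lift}, some form $X^{a'}A'$ of degree $L$ has the same value as $A$. So $X^tA$ is congruent to $X^{t'}X^aA'$. By repeating such steps, we can bring all terms of $B_b-B'_b$ to a single $t\in T_g$. The result has value $0$, so it is congruent to $0$.

Let $\lambda_\xi=\sum_b\lambda_{b,\xi}$. The form $\sum_\xi\lambda_\xi G_\xi=\sum_b(B_b-B'_b)$ has integer coefficients and value $0$, so it equals $\sum_\xi\lambda'_\xi G_\xi$ for some integers $\lambda'_\xi$. Thus $\lambda-\lambda'$ is a real linear relation among the $G_\xi$. The module of syzygies of the $G_i$ over $\Z[X_1,\dots,X_r]$ has finitely many homogeneous generators. Their monomial multiples of degree $N+L$ span the integer relations among the $G_\xi$, and hence also the real ones. These multiples have bounded entries, and each move occurs in $O(1)$ of them. We express $\lambda-\lambda'$ as a combination of them, round its coefficients down, and add the resulting integer relation to $\lambda'$. Now $\lambda'_\xi-\lambda_\xi=O(1)$ for all $\xi$.

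For each $\xi$, choose integers $\lambda'_{b,\xi}=\lambda_{b,\xi}+O(1)$ with sum $\lambda'_\xi$, where $b$ ranges over the faces to which $\xi$ is available. To do so, round down the partial sums of the $\lambda_{b,\xi}$, take differences, and correct the last term. The forms $A_b=B'_b+\sum_\xi\lambda'_{b,\xi}G_\xi$ are as required, because each monomial occurs in $O(1)$ of the $G_\xi$.
\end{proof}

\begin{theorem}\label{t:cost}
Let $P$ and $Q$ be algebraic dice. If $Q$ is not admissible, then $\cost(P,Q)=\infty$. Otherwise
$$\cost(P,Q)=\sup_\chi\frac{H_\chi(Q)}{H_\chi(P)},$$
where $\chi$ ranges over all characters, $0/0=0$, and $x/0=\infty$ for $x>0$. If this value $\rho$ is finite, then $M$ rolls of $Q$ can be simulated by $\rho M+O(\sqrt M\ln^2M)$ rolls of $P$ and $O(\sqrt M\ln^2M)$ fair flips. The fair flips can be omitted if $P$ simulates a fair coin.
\end{theorem}
\begin{proof}
By Proposition~\ref{p:lower}, we only have to give the simulation when $Q$ is admissible and the supremum $\rho$ is finite. The constant character shows that $\rho>0$, so the lemmas apply. By Lemmas~\ref{l:flow} and~\ref{l:lift}, we can choose $L=\Theta(\Delta)$ so that every coefficient of every $\Phi(z(g,t))$ is at least $\frac12\min_\Sigma z(g,t)\gtrsim\kappa(g,t)\gtrsim\mu_g$. For an integer $k\geqslant k_0$ and each face $b\in g$, let
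$$B_b=\frac{2^k}{\mu_g}\sum_{t\in T_g}X^t\,\Phi(z(g,t)).$$
Then $B_b(P)=2^ky_g$ and $\sum_bB_b=2^k\sum_t\nu_tX^tS^L=2^kS^{N+L}$. Lemma~\ref{l:integer} provides the forms $B'_b$, and Lemma~\ref{l:round} gives integer forms $A_b$.

In $B_b$, each monomial divisible by some $X^t$ with $t\in T_g$ has coefficient at least $2^ke^{-O(\Delta)}$. Neither this constant nor the one in Lemma~\ref{l:round} depends on $k$. So, for some $k=O(\Delta)$, all the $A_b$ have non-negative coefficients.

We roll $P$ exactly $N+L$ times and flip a fair coin $k$ times. The number of outcomes in which each side $i$ of $P$ appears $a_i$ times is the coefficient of $X^a$ in $2^kS^{N+L}=\sum_bA_b$. We output $b$ on as many of them as the coefficient of $X^a$ in $A_b$. Therefore, we output each $b\in g$ with probability $2^{-k}A_b(P)=y_g$. If $P$ simulates a fair coin, each fair flip can be replaced by $O(1)$ rolls.
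\end{proof}

Finally, we let the coin vary. Let $\cost_1(Q)$ be the infimum of the $\rho$ such that some fixed coin, with no other source of randomness, simulates $M$ rolls of $Q$ in $\rho M+o(M)$ flips.

\begin{lemma}\label{l:coin}
Let $Q$ be an $n$-sided die whose probabilities are multiples of $1/D$, for an integer $D$. Let $j$ and $l$ be positive integers with $2D^l\geqslant4^j$, and let $p\in(0,1/2]$ satisfy $(p(1-p))^j=1/(2D^l)$. Then
$$\cost_1(Q)\leqslant\max\Bigl\{\frac{2j}l,\ \frac{\ln n}{-\ln(1-p)}\Bigr\}.$$
\end{lemma}
\begin{proof}
Let $\rho$ be the maximum, let $P$ be the $p$-coin, and let $\theta=p(1-p)$. The ring $\Z[p]$ contains $1/\theta$, $1/2$, and $1/D$. So $Q$ is admissible, and $P$ simulates a fair coin by Proposition~\ref{p:positive}. By Theorem~\ref{t:cost}, it remains to check that $\rho H_\chi(P)\geqslant H_\chi(Q)$ for all $\chi$. Every embedding has $|\theta|_\iota=\theta$, so every $\sigma\in\Sigma$ maps $p$ to $p$ or $1-p$.

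Suppose that $\chi$ is of the first kind, and that $v$ is finite or $\beta\leqslant|\alpha|$. Then $\chi\leqslant1$ on the positive integers. Hence $Z_\chi(Q)\leqslant n\chi(1/D)$, while $Z_\chi(P)\geqslant2\chi(\theta)^{1/2}\geqslant2\chi(1/D)^{l/(2j)}$. This is enough, since $\rho\geqslant\log_2n$, $\rho\geqslant2j/l$, and $\chi(1/D)\geqslant1$.

In all other cases $\chi(x)=x^a$ on the positive rationals, with $a>0$, and so $H_\chi(Q)\leqslant|a-1|\ln n$. We show that $H_\chi(P)\geqslant-|a-1|\ln(1-p)$. If $\chi$ is of the second kind, then $a=|\alpha|$. Scaling $\alpha$ down to sum $1$ gives a character $\chi'$, and $Z_\chi(P)\leqslant(1-p)^{a-1}Z_{\chi'}(P)\leqslant(1-p)^{a-1}$.

If $\chi$ is of the first kind, then $v\in E$ and $a=\beta-|\alpha|\leqslant1$, and we need $Z_\chi(P)\geqslant(1-p)^{a-1}$. For $\beta\geqslant1$, this follows in the same way by scaling $\alpha$ down to sum $\beta-1$. For $\beta<1$, note that $|p|_v$ and $|1-p|_v$ have the same product as $p$ and $1-p$, and a sum at least as large. Hence
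$$|p|_v^\beta+|1-p|_v^\beta\geqslant p^\beta+(1-p)^\beta\geqslant(1-p)^{\beta-1},$$
and the remaining factors of $\chi$ contribute at least $(1-p)^{-|\alpha|}$.
\end{proof}

\begin{theorem}\label{t:one}
(a) If $Q$ is a fair $n$-sided die, then $\cost_1(Q)=\log_2n$.

(b) Fix $n$, and let $Q$ range over the rational $n$-sided dice with least common denominator $D$. As $D\to\infty$,
$$\cost_1(Q)\leqslant(2+o(1))\frac{\ln D}{\ln\ln D},$$
with equality for the dice that have an event of probability $1/2$.
\end{theorem}
\begin{proof}
(a) The lower bound follows by counting outcomes. For the upper bound, we apply Lemma~\ref{l:coin} with $D=n$ and $j=\lfloor\log_4(2n^l)\rfloor$. As $l\to\infty$, we have $p\to1/2$ and $2j/l\to\log_2n$.

(b) Let $l=1$, and let $j$ be the least positive integer with $(j/\ln n)^j\geqslant2D$. Then $j=(1+o(1))\ln D/\ln\ln D$, so $4^j\leqslant2D$ for large $D$. In Lemma~\ref{l:coin} we have $-\ln(1-p)\geqslant p(1-p)\geqslant(\ln n)/j$, and hence $\cost_1(Q)\leqslant2j$.

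Now let $Q$ have an event of probability $1/2$, and let a $p$-coin achieve $\rho$ flips per roll. Then $1/2\in\Z[p]$, so $p$ is algebraic. Proposition~\ref{p:lower} applies with cost at most $\rho$, both to $Q$ and to the fair coin.

Take $\chi(x)=|x|_v^\beta$ with $v$ finite, and let $\beta\to\infty$. The fair coin gives $(|p|_v^\beta+|1-p|_v^\beta)^\rho\geqslant2$. If one of $|p|_v$ and $|1-p|_v$ were less than $1$, the other would be $1$, a contradiction. So both are at least $1$, and therefore they are equal. The die $Q$ then gives $|p|_v^\rho\geqslant\max_i|q_i|_v=|1/D|_v$. Thus $|p(1-p)|_v\geqslant|1/D|_v^{2/\rho}$ at every finite place. By the product formula, some embedding $\iota$ has $|p(1-p)|_\iota\leqslant D^{-2/\rho}$.

Let $a$ be the smaller of $|p|_\iota$ and $|1-p|_\iota$. The larger lies in $[1/2,1+a]$, so $a\leqslant2D^{-2/\rho}$. For fixed $\beta\in(0,1)$, the character $|x|_\iota^\beta$ and the fair coin give
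$$(1-\beta)\ln2\leqslant\rho\ln\bigl(a^\beta+(1+a)^\beta\bigr)\leqslant2\rho a^\beta\leqslant4\rho D^{-2\beta/\rho}.$$
Hence $\rho(\ln\rho+O(1))\geqslant2\beta\ln D$, with a constant that depends only on $\beta$. So $\rho\geqslant(2\beta-o(1))\ln D/\ln\ln D$, and $\beta$ can be taken arbitrarily close to $1$.
\end{proof}

{\small \paragraph{\small Earlier work.} That one coin simulates any finite set of rational probabilities is due to~\cite{F,SV}. The number of flips for a single roll of a fair die is studied in~\cite{F,GV,I,V}. For one coin, Proposition~\ref{p:positive} is close to the work on partition polynomials and refinable Bernoulli measures in~\cite{ADMY,DMY}, and rounding Bernstein coefficients is an idea of Kantorovich. Yu and Tan~\cite{YT} showed that R\'enyi entropies of all real orders govern simulation with vanishing multiplicative error; these correspond to our characters $x^a$. The characters that involve only $\Sigma$ and are homogeneous of degree $1$ give the monotones of Mu et al.~\cite{MPST} and Farooq et al.~\cite{FFHT} for comparing statistical experiments under randomized maps. The forms $F_\sigma$ in Lemma~\ref{l:lift} follow the hypothesis-testing argument of~\cite[Lemma~12]{FFHT}.}

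\end{document}
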